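# Limits of Normal Forms for Successful Formulas: the Multi-agent Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** As a step towards characterizing the successful formulas of Public Announcement Logic, Saraf and Sourabh asked whether multi-agent S5 formulas have equivalent conjunctive or disjunctive normal forms of single terms. We show that they do not, and that richer building blocks of bounded arity cannot repair the failure. For all $r,k\ge1$, some successful formula with two agents, $r+1$ letters and modal depth $k+1$ cannot be expressed with Boolean connectives and $k$ nested layers of arbitrary $r$-ary bisimulation-invariant operators. All three parameters are optimal. We also give a decidable characterization of the formulas without common knowledge that do have a normal form.

## 1 Introduction

Public Announcement Logic (PAL), due to Plaza [10], describes how the knowledge of a group changes when a true formula is announced to all its members. A general reference is [3]. A formula is successful if announcing it never makes it false. The Moore sentence $p\land\neg K_ap$ is not successful, and one would like a syntactic description of the formulas that are.

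Holliday and Icard [8] gave such a description for one agent. They start from a normal form, since every single-agent S5 formula is equivalent to one of modal depth at most one. Saraf and Sourabh [13] approached the multi-agent case through *single terms*, which are strings of knowledge and possibility operators applied to a propositional formula. They classified the terms in which no agent is repeated and studied conjunctions of two terms. They then proposed a programme in two steps: bring every formula into a conjunctive or disjunctive normal form of single terms, and classify these normal forms. They left open whether the first step is possible.

We determine how far the first step can be carried. A model with five worlds shows that $K_a(p\to K_bp)$ has no such normal form. One could still hope to use several layers of single terms, or stronger building blocks. Our main results, all for S5 with at least two agents, are as follows.

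1. Allow as building blocks *all* bisimulation-invariant operators with $r$ arguments. Some successful formula of depth $k+1$ in $r+1$ letters still needs $k+1$ layers. In the worst case, these operators do not save even one layer over $K_a$ and $K_b$.
2. The difficulty arises already when a single term $\tau$ is announced. The formula $[\tau]\tau$ can need a number of layers of single terms that is linear in the length of $\tau$. This holds with two agents and one letter, and is optimal up to a constant factor.
3. Every formula without common knowledge has a computable candidate normal form, and it has a normal form exactly when it is equivalent to this candidate. For formulas without announcements, the candidate does not increase the modal depth.

Section 2 gives the definitions and earlier work. Section 3 proves the two lower bounds, and Section 4 characterizes the formulas that have a normal form. Section 5 treats the size of normal forms and the use of auxiliary letters. Section 6 lists what remains open.

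## 2 Preliminaries and Previous Work

Fix a finite set $I$ of agents containing two different agents $a$ and $b$. The language of PAL is
$$\phi:=p\mid\neg\phi\mid\phi\land\phi\mid K_i\phi\mid C\phi\mid[\phi]\phi .$$
We write $L_i\phi$ for $\neg K_i\neg\phi$ and $\langle\phi\rangle\psi$ for $\neg[\phi]\neg\psi$. The fragment without $C$ and announcements is $\mathcal L_{\rm EL}$. The *depth* of one of its formulas is the maximal nesting of the operators $K_i$.

In a model $M=(W,R_i,V)$, each $R_i$ is an equivalence relation. The formula $K_i\phi$ holds at $w$ if $\phi$ holds throughout the $R_i$-class of $w$, and $C\phi$ holds if $\phi$ holds throughout the connected component of $w$. The formula $[\phi]\psi$ holds if $M,w\models\phi$ implies $M|_\phi,w\models\psi$, where $M|_\phi$ is the restriction of $M$ to the worlds satisfying $\phi$. Validity, consequence and equivalence refer to these pointed models.

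Announcements can be effectively eliminated from formulas without $C$ [10]. Satisfiability for $\mathcal L_{\rm EL}$ is decidable in polynomial space [5].

**Definition 2.1 (Successful formulas).** A formula $\phi$ is *successful* if $[\phi]\phi$ is valid.

A formula built from literals by $\land$, $\lor$ and the $K_i$ is *universal*. Universal formulas stay true in submodels, so they are successful.

**Definition 2.2 (Single terms and layers).** A *series* is a possibly empty string $\mathbf E=E_1\dots E_n$ of operators $K_i$ and $L_i$. If $\alpha$ is propositional, $\mathbf E\alpha$ is a *single term* of length $n$. Let $\mathcal L_0$ be the set of propositional formulas. Let $\mathcal L_{k+1}$ consist of the Boolean combinations of formulas $\mathbf E\phi$ with $\phi\in\mathcal L_k$. A formula *has a normal form* if it is equivalent to a formula of $\mathcal L_1$.

The negation of a single term is equivalent to a single term of the same length. Thus having a normal form means having a conjunctive, or equivalently a disjunctive, normal form of single terms. Series may be arbitrarily long and may repeat agents. If two adjacent operators belong to the same agent, the outer one can be deleted.

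**Definition 2.3 (Operators).** An *$r$-ary operator* is any class $F$ of pointed models over letters $q_1,\dots,q_r$ that is closed under bisimulation. The formula $F(\phi_1,\dots,\phi_r)$ holds at $M,w$ if the pointed model obtained by interpreting each $q_j$ as the truth set of $\phi_j$ belongs to $F$. Let $\mathcal L^r_0=\mathcal L_0$. Let $\mathcal L^r_{k+1}$ consist of the Boolean combinations of formulas $F(\phi_1,\dots,\phi_r)$, where $F$ is an $r$-ary operator and $\phi_1,\dots,\phi_r\in\mathcal L^r_k$.

Every series is a unary operator, and so is $C$. Every formula of PAL or of the modal $\mu$-calculus in $r$ letters defines an $r$-ary operator. In particular, $\mathcal L_k\subseteq\mathcal L^r_k$ up to equivalence.

We present our counter-models as bipartite multigraphs, which are the two-agent case of the simplicial models of [4]. The vertices are divided into $a$-vertices and $b$-vertices. *The worlds are the edges*, and each carries a valuation. For $i\in\{a,b\}$, two edges are $R_i$-related if they have the same $i$-end. Other agents have the identity relation, and letters not mentioned are false everywhere.

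A formula beginning with $K_i$ or $L_i$ has the same value on all edges at an $i$-vertex. We may therefore speak of its truth at that vertex, and likewise for conjunctions of such formulas.

**Lemma 2.1.** *Label each edge $e$ of a graph by the tuple $f(e)\in\{0,1\}^r$ of truth values of $\phi_1,\dots,\phi_r$. Let $Z$ be an equivalence relation on vertices that never relates an $a$-vertex to a $b$-vertex. The* view *of a vertex $x$ is the set of pairs $(f(e),[y]_Z)$ such that $e$ joins $x$ to $y$. Suppose that related vertices have the same view. Then two edges with the same label and related ends agree on $F(\phi_1,\dots,\phi_r)$, for every $r$-ary operator $F$.*

*Proof.* We show that having the same label and related ends is a bisimulation for the valuation $f$. Let $e,e'$ be two such edges, with $i$-ends $x,x'$. An $R_i$-successor of $e$ is an edge at $x$. Equality of views gives an edge at $x'$ with the same label and a related other end. The converse is symmetric. ∎

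The closest earlier hierarchies concern directed structures. On transition systems, alternating Boolean connectives with strings of diamonds gives the strict hierarchy of nested trace equivalences [7, 1]. Here a series may mix boxes and diamonds, and symmetry lets it carry information back and forth.

Over trees, Rabinovich and Maoz [12] showed that CTL\* has no finite basis of modalities, and Rabinovich [11] proved an arity hierarchy for temporal modalities. Fragments generated by modal connectives are surveyed in [2]. These works ask what is definable at all. Every formula of $\mathcal L_{\rm EL}$ is definable from unary operators, and we ask how many layers it needs.

For several agents, Yamada [15] uses a disjunctive normal form relative to one agent. Its components contain unrestricted formulas headed by other agents, so it is not a normal form of single terms. We know of no published answer to the question of [13].

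## 3 Lower Bounds for $\mathcal L^r_k$ and $\mathcal L_k$

We begin with the simplest case.

**Example 3.1.** Take $a$-vertices $x,x'$ and $b$-vertices $y,y'$. There are three $p$-edges $xy$, $x'y$, $xy'$ and two $\neg p$-edges $xy'$, $x'y'$. The universal formula $K_a(p\to K_bp)$ holds at $x'$ and fails at $x$.

On this model every single term reduces to one whose agents alternate between $a$ and $b$. If it begins with agent $a$, it has the same value at $x$ and $x'$. For length one, this is because both vertices carry both valuations. For greater length, it is because they have the same neighbours. Hence the edges $xy$ and $x'y$ satisfy the same single terms, and $K_a(p\to K_bp)$ has no normal form.

### 3.1 Universal formulas

Fix $r\ge1$ and put $n=2^r+1$. Since $n+1\le2^{r+1}$, we can choose $n+1$ different valuations of $r+1$ letters. Call them the *colours* $0,\dots,n$, and let $\pi_v$ be the conjunction of literals describing colour $v$. Put $i(j)=a$ for odd $j$ and $i(j)=b$ for even $j$. Define
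$$\theta_1=\bigwedge_{v=0}^nL_a\pi_v,\qquad \theta_{j+1}=\bigwedge_{v=1}^nL_{i(j+1)}(\pi_v\land\theta_j).$$
The formula $\theta_j$ has depth $j$. Each step of the definition checks more colours than $r$ truth values can distinguish.

**Theorem 3.1.** *For all $r\ge1$ and $k\ge0$, the formula $\neg\theta_{k+1}$ is successful. There is a finite model on which it is not equivalent to any formula of $\mathcal L^r_k$.*

*Proof.* The formula is equivalent to a universal one, so it is successful.

The graph has rows $0,\dots,k+2$, and row $j$ consists of $i(j)$-vertices. Row $0$ has one vertex $o$. Row $j\ge1$ has the vertices $(j,s)$ for $0\le s\le n$. An edge of colour $0$ joins $o$ to each vertex of row $1$. For $1\le j\le k+1$ and $1\le v\le n$, an edge of colour $v$ joins $(j,s)$ to $(j+1,s')$, except when

- (i) $s=0$ and $s'=v$, or
- (ii) $j=1$ and $s=v$.

*Claim 1. For $1\le j\le k+1$, the only $i(j)$-vertex in rows $j$ and above that satisfies $\theta_j$ is $(j,0)$.*

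For $j=1$, the conjunct $L_a\pi_0$ forces the vertex into row $1$. By (ii), a vertex $(1,v)$ with $v\ge1$ has no edge of colour $v$. The vertex $(1,0)$ has edges of all colours, to $o$ and to $(2,0)$.

For the step, take an $i(j+1)$-vertex in row $j+1$ or above. Its neighbours lie in rows $j$ and above. By induction, it satisfies $\theta_{j+1}$ exactly when it is joined to $(j,0)$ in all colours $1,\dots,n$. By (i), this singles out $(j+1,0)$, which proves Claim 1.

Call two vertices *$h$-similar* if they are equal or lie in the same row $j>h$. Call two edges $h$-similar if they have the same colour and $h$-similar ends.

*Claim 2. For $0\le h\le k$, any two $h$-similar edges agree on $\mathcal L^r_h$.*

This is clear for $h=0$. Assume it for some $h<k$. Take $\phi_1,\dots,\phi_r\in\mathcal L^r_h$ and label the edges as in Lemma 2.1. Then $h$-similar edges have the same label.

If $h\ge1$, call the edges between $(h,0)$ and row $h+1$ *critical*. If $h=0$, call the edges between rows $1$ and $2$ critical. In both cases, all colours $1,\dots,n$ occur on critical edges, and critical edges of the same colour are $h$-similar. Since $n>2^r$, there are two different colours $u,v\ge1$ whose critical edges have the same label.

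Let the classes of $Z$ be the rows above $h+1$, the pair
$$X_0=\{(h+1,0),(h+1,v)\},$$
and singletons for all other vertices. Related vertices are $h$-similar. Thus the label of an edge between two given classes depends only on its colour.

To compare views, fix a class $X$ with more than one element and a class $Y$ in an adjacent row. For $x\in X$, let $\operatorname{col}(x)$ be the set of colours of edges from $x$ to $Y$. There are four cases.

1. *Both $X$ and $Y$ are whole rows.* Then (ii) does not apply, and $\operatorname{col}(x)=\{1,\dots,n\}$. To see this, use the vertex of $Y$ with index $0$ if $Y$ is the upper row, and the vertex with index $1$ otherwise.
2. *$X$ is row $h+2$ and $Y$ is a singleton $\{(h+1,s)\}$.* Then $s\ne0$, so (i) does not apply. Exception (ii) does not depend on the upper end. Hence $\operatorname{col}(x)$ does not depend on $x$.
3. *$X$ and $Y$ are $X_0$ and row $h+2$, in either order.* If $x\in X_0$, consider its edges to $(h+2,0)$. Otherwise consider its edges to $(h+1,v)$. For $h\ge1$ they give all colours $1,\dots,n$. For $h=0$ they give all of these except possibly $v$, and all edges between $X$ and $Y$ are critical.
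4. *$X=X_0$ and $Y=\{y\}$ lies in row $h$.* Unless $h\ge1$ and $y=(h,0)$, the two vertices of $X_0$ are joined to $y$ in the same colours. In the remaining case the edges are critical. One vertex has all colours $1,\dots,n$, and the other has all but $v$.

So whenever two of the sets $\operatorname{col}(x)$ differ, they differ only in $v$, both contain $u$, and the edges concerned are critical. They therefore yield the same labels, and related vertices have the same view.

Any two $(h+1)$-similar edges have the same label and $Z$-related ends. By Lemma 2.1 they agree on $F(\phi_1,\dots,\phi_r)$ for every $F$. Agreement passes to Boolean combinations, which proves Claim 2.

Finally, take the edges of colour $2$ from $(k+2,0)$ to $(k+1,0)$ and to $(k+1,1)$. They are $k$-similar, so they agree on $\mathcal L^r_k$. By Claim 1, only the first satisfies $\theta_{k+1}$. ∎

For $k\ge1$, none of the three parameters can be lowered:

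- A formula of depth at most $k$ lies in $\mathcal L_k$.
- A formula in $r$ letters is itself an $r$-ary operator, so it needs one layer.
- A formula with one agent is equivalent to a formula of depth at most one.

In particular, every inclusion $\mathcal L_k\subseteq\mathcal L_{k+1}$ is strict in expressive power, with a successful formula as witness.

For fixed $r$, the witnesses have length linear in $k$ in PAL. Indeed, with $i=i(j+1)$, the formula $\theta_{j+1}$ is equivalent to $L_i\langle\theta_j\rangle\bigwedge_{v=1}^nL_i\pi_v$.

### 3.2 Announcements of single terms

Let $\tau$ be a single term of length $n$. Then $[\tau]\tau$ is equivalent to $\tau\to\tau'$, where $\tau'$ comes from $\tau$ by replacing each $K_i(\cdot)$ with $K_i(\tau\to\cdot)$ and each $L_i(\cdot)$ with $L_i(\tau\land\cdot)$. This formula lies in $\mathcal L_{n+1}$. We show that linearly many layers can be necessary.

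The proof uses a twisted pair of paths, as in the usual locality arguments about connectivity. Locality alone does not suffice, since one series can be longer than the whole model. We control long series by the identities behind Kuratowski's closure–complement theorem [9].

**Theorem 3.2.** *Let $\tau_m=(K_aK_b)^m(L_aL_b)^mp$. If $k\ge1$ and $m>9k$, then $[\tau_m]\tau_m$ is not equivalent to any formula of $\mathcal L_k$, even over finite models.*

*Proof.* The graph has two components, indexed by $\varepsilon\in\{0,1\}$. Component $\varepsilon$ consists of:

- two *rails*, indexed by $s\in\{0,1\}$, which are paths $(\varepsilon,0,s),\dots,(\varepsilon,2m,s)$ with $b$-vertices at the even positions;
- a *tail*, which is a path $y_0,\dots,y_{2m}$ with $a$-vertices at the even positions;
- an edge from $y_0$ to every $b$-vertex of both rails.

In component $\varepsilon$, the letter $p$ holds exactly on the first edge of rail $0$ and the last edge of rail $\varepsilon$. Let $e_\varepsilon$ be the first edge of rail $1$.

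*The announcement.* The formula $\psi=(L_aL_b)^mp$ holds at an $a$-vertex exactly when the $b$-end of some $p$-edge is within distance $2m-1$. This distance is at most $3$ for a rail $a$-vertex, and it is $j+1$ for $y_j$. So $y_{2m}$ is the only $a$-vertex of each component where $\psi$ fails.

Next, $\tau_m$ holds at an $a$-vertex exactly when all $a$-vertices within distance $2m$ satisfy $\psi$. The tail vertices are within distance $2m$ of $y_{2m}$, while the rail $a$-vertices are at distance $2m+2$. Hence the announcement keeps exactly the rail edges.

After the announcement, rail $1$ of component $0$ has no $p$-edge, so $\tau_m$ fails on it. In component $1$, every $a$-vertex of rail $1$ is within distance $2m-1$ of the last vertex, so $\tau_m$ holds on that rail. Thus $[\tau_m]\tau_m$ is false at $e_0$ and true at $e_1$.

*Signatures.* We now work in the original model. For $0\le h<m$, the *$h$-signature* of a tail vertex is its name $y_j$, in either component. The $h$-signature of $(\varepsilon,j,s)$ is
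$$\begin{cases}(j,s)&\text{if }j\le h,\\ j&\text{if }h<j<2m-h,\\ (j,s\oplus\varepsilon)&\text{if }j\ge2m-h,\end{cases}$$
where $\oplus$ is addition modulo $2$. Every vertex signature occurs in both components.

The signature of an edge is the pair of signatures of its ends. A formula is *$h$-invariant* if its value on an edge depends only on the $h$-signature. Propositional formulas are $0$-invariant. An $h$-invariant formula is $h'$-invariant whenever $h\le h'<m$. Call a formula beginning with $K_b$ or $L_b$ a *$b$-formula*. We need three facts.

*(A) If $\phi$ is $h$-invariant and $h+1<m$, then $K_i\phi$ and $L_i\phi$ are $(h+1)$-invariant.*

It suffices to show that two vertices with the same $(h+1)$-signature have the same $h$-signatures among their neighbours. For tail vertices this holds because every signature occurs in both components.

For rail vertices $(\varepsilon,j,s)$ and $(\varepsilon',j,s')$, either both or neither are adjacent to their $y_0$. Consider their rail neighbours at position $j'=j\pm1$. If $j'\le h$, then $j\le h+1$, so $s=s'$. If $j'\ge2m-h$, then $j\ge2m-h-1$, so $s\oplus\varepsilon=s'\oplus\varepsilon'$. Otherwise both neighbours have signature $j'$.

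*(B) If $\phi$ is an $h$-invariant $b$-formula, then $K_bK_a\phi$ and $L_bL_a\phi$ are $0$-invariant.*

The value of $\phi$ at a $b$-vertex depends only on the $h$-signature of that vertex. To see this, read the value on the edge to $y_0$ for a rail vertex, and on the edge to $y_{j-1}$ for $y_j$.

The two new formulas quantify over the $b$-vertices within distance $2$. From any rail $b$-vertex, these are $y_1$ and all rail $b$-vertices of the component. Their set of signatures depends neither on the starting vertex nor on the component. The two copies of a tail vertex also see the same signatures. This proves (B).

*(C) On $b$-formulas, every composition of $\mathsf c=K_bL_a$ and $\mathsf o=L_bK_a$ is equivalent to a composition of at most three of them.*

Write $\le$ for valid implication. Both maps are monotone. For a $b$-formula $\phi$ we have $\phi\equiv K_b\phi\le\mathsf c\phi$ and $\mathsf{cc}\phi\le K_bL_aL_a\phi\equiv\mathsf c\phi$. Hence $\mathsf{cc}=\mathsf c$. Dually, $\mathsf o\phi\le\phi$ and $\mathsf{oo}=\mathsf o$. It follows that
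$$\mathsf{co}=\mathsf{coo}\le\mathsf{coco}\le\mathsf{cco}=\mathsf{co},$$
and dually $\mathsf{ococ}=\mathsf{oc}$. These identities shorten every composition of length at least four.

*One layer.* Let $\phi$ be $h$-invariant with $h+9<m$, and let $\mathbf E$ be any series. We claim that $\mathbf E\phi$ is $(h+9)$-invariant.

We may assume that the agents of $\mathbf E$ alternate between $a$ and $b$. If $b$ does not occur, (A) suffices. Otherwise read $\mathbf E$ from the inside. At most two operators produce a $b$-formula. They are followed by blocks $K_bK_a$, $L_bL_a$, $\mathsf c$ or $\mathsf o$, and then by at most one more operator.

By (C), we may assume that each uninterrupted run of blocks $\mathsf c$ and $\mathsf o$ contains at most six operators. Each operator raises the index of invariance by at most one, by (A). Each block $K_bK_a$ or $L_bL_a$ resets it to zero, by (B). So the index never exceeds $h+2+6+1$, as claimed.

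Boolean combinations preserve invariance. By induction, every formula of $\mathcal L_k$ is $9k$-invariant. The edges $e_0$ and $e_1$ have the same $9k$-signature, so they agree on $\mathcal L_k$. ∎

With $4m$ agents, the same bound holds for $K_1\dots K_{2m}L_{2m+1}\dots L_{4m}p$, which is a $KL$-simple term in the sense of [13]. Give the odd agents the relation $R_a$ and the even agents the relation $R_b$.

## 4 Characterization of $\mathcal L_1$

We now determine which formulas do have a normal form. Fix a finite set $P$ of letters. Choose one propositional formula for each Boolean function of $P$, using the literals where possible. Let $T$ be the set of single terms with these propositional parts, and let $T_d$ be the finite set of those of length at most $d$. Both sets are closed under negation up to equivalence.

The key step is an interpolation property in which only one side is assumed to be short. The construction is in the spirit of the satisfiability tests for modal formulas without disjunction [14, 6], adapted to equivalence relations.

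**Lemma 4.1.** *Let $\Gamma\subseteq T_d$ and $\Delta\subseteq T$. If $\Gamma\cup\Delta$ is unsatisfiable, then some $\tau\in T_d$ satisfies $\Gamma\models\tau$ and $\Delta\models\neg\tau$.*

*Proof.* Put $\Theta=\Gamma\cup\Delta$. We try to build a model of $\Theta$. Its worlds are the finite sequences
$$x=(i_1,t_1)\dots(i_m,t_m),\qquad i_l\in I,\quad t_l\in\Theta,\quad i_l\ne i_{l+1}.$$
The empty sequence is the root. If $z$ is empty or its last agent is not $i$, then $\{z\}\cup\{z(i,t):t\in\Theta\}$ is an $R_i$-class. These classes partition the worlds.

For $S\subseteq\Theta$, let $x^S$ be the series whose $l$-th operator is $L_{i_l}$ if $t_l\in S$, and $K_{i_l}$ otherwise. Write $x^t$ for $x^{\{t\}}$.

For each $t=E_1\dots E_n\alpha_t$ in $\Theta$, define sets $X^t_0,\dots,X^t_n$. The set $X^t_0$ contains only the root. If $E_l=K_i$, then $X^t_l$ is the union of the $R_i$-classes that meet $X^t_{l-1}$. If $E_l=L_i$, then $X^t_l$ consists of the elements $z(i,t)$ of those classes. Put $X^t=X^t_n$.

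We claim that every $x\in X^t_l$ has length at most $l$, and that
$$E_1\dots E_l\psi\to x^t\psi\quad\text{is valid for every }\psi.\tag{1}$$
This is trivial for $l=0$. For the step, let $E_l$ belong to agent $i$. Let $y\in X^t_l$ lie in the $R_i$-class of $x\in X^t_{l-1}$, and let $z$ be the shortest element of that class. Then $|y|\le|x|+1\le l$.

By induction, $E_1\dots E_l\psi$ implies $x^tE_l\psi$. This is equivalent to $z^tE_l\psi$, since $x^t$ is $z^t$ followed by at most one operator of agent $i$. If $E_l=L_i$, then $z^tE_l=y^t$. If $E_l=K_i$, then $y^t$ is $z^t$, $z^tK_i$ or $z^tL_i$, and $K_i\psi$ implies each of $\psi$, $K_i\psi$ and $L_i\psi$. This proves the claim.

Suppose that $\{\alpha_t:x\in X^t\}$ is satisfiable for every $x$. Give each $x$ a valuation satisfying this set. Downward induction on $l$ shows that $E_{l+1}\dots E_n\alpha_t$ holds throughout $X^t_l$. So the root satisfies $\Theta$, contrary to assumption.

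Hence there are a world $x$ and a finite set $S\subseteq\{t:x\in X^t\}$ such that $\alpha_S=\bigwedge_{t\in S}\alpha_t$ is unsatisfiable. By (1), each $t\in S$ implies $x^t\alpha_t$. At each position, at most one of the series $x^t$ has an $L$. We can therefore merge these terms using
$$K_i\phi\land K_i\psi\to K_i(\phi\land\psi),\qquad K_i\phi\land L_i\psi\to L_i(\phi\land\psi).\tag{2}$$
This gives $S'\models x^{S'}\alpha_{S'}$ for every $S'\subseteq S$. A series applied to a contradiction is unsatisfiable, so $S$ itself is unsatisfiable.

Split $S$ into disjoint sets $\Gamma'\subseteq\Gamma$ and $\Delta'\subseteq\Delta$. If $\Gamma'$ is empty, then $\Delta$ is unsatisfiable and we take $\tau=\top$. Otherwise $|x|\le d$, and we take $\tau=x^{\Gamma'}\alpha_{\Gamma'}$, with its propositional part replaced by the chosen representative. Then $\Gamma\models\tau$ and $\Delta\models x^{\Delta'}\alpha_{\Delta'}$. These two terms have no $L$ in a common position. By (2), together they imply the unsatisfiable term $x^S\alpha_S$. Thus $\Delta\models\neg\tau$. ∎

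**Definition 4.1 (Term model).** Let $\operatorname{th}(M,w)$ be the set of terms of $T$ true at $M,w$. The worlds of the *term model* $G$ are all sets of this form. For a world $x$, let $x_i$ be the set of its terms beginning with $K_i$ or $L_i$. Put $xR_iy$ if $x_i=y_i$, and make $p$ true at $x$ if $p\in x$.

**Lemma 4.2.** *The pointed models $M,w$ and $G,\operatorname{th}(M,w)$ satisfy the same terms of $T$. Moreover, for every $\Gamma\subseteq T_d$, the following holds at every world of $G$:*
$$L_i\bigwedge\Gamma\;\leftrightarrow\;\bigwedge\{L_it:t\in T_d,\ \Gamma\models t\}.\tag{3}$$

*Proof.* We show by induction on length that $G,x\models t$ exactly when $t\in x$. The propositional case is immediate. If $L_it\in x=\operatorname{th}(M,w)$, a witness in $M$ gives a world $y$ with $xR_iy$ and $t\in y$. Conversely, if $xR_iy$ and $t\in y$, then $L_it\in y$ by reflexivity, so $L_it\in x$. The case of $K_i$ is dual.

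The implication from left to right in (3) holds in every model. For the converse, suppose that the left side fails at $x$. The set $x_i$ decides every term beginning with agent $i$. So any pointed model of $\Gamma\cup x_i$ would give an $R_i$-successor of $x$ containing $\Gamma$. Hence $\Gamma\cup x_i$ is unsatisfiable.

Lemma 4.1 gives $t\in T_d$ with $\Gamma\models t$ and $x_i\models\neg t$. Every $R_i$-successor of $x$ satisfies $x_i$, so $L_it$ fails at $x$. ∎

**Definition 4.2 (Candidate normal form).** Let $\phi\in\mathcal L_{\rm EL}$ have letters in $P$, and write it with $\neg$, $\land$ and the $L_i$. Define $\phi^*$ recursively. The translation fixes letters and commutes with Boolean connectives. If $\psi$ has depth $d$, write $\psi^*$ as $\bigvee_j\bigwedge\Gamma_j$ with $\Gamma_j\subseteq T_d$, and put
$$(L_i\psi)^*=\bigvee_j\bigwedge\{L_it:t\in T_d,\ \Gamma_j\models t\}.$$

If $\phi$ has depth $d$, then $\phi^*$ is a Boolean combination of terms in $T_d$. By (3) and induction, $\phi\leftrightarrow\phi^*$ holds at every world of $G$.

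**Example 4.1.** The candidate for $L_a(p\land L_b\neg p)$ is equivalent to $L_ap\land L_aL_b\neg p$. At the vertex $x'$ of Example 3.1, the candidate is true and the formula is false.

**Theorem 4.1.** *Let $\phi\in\mathcal L_{\rm EL}$ have depth $d$ and letters in $P$. The following are equivalent.*

1. *$\phi$ has a normal form.*
2. *Any two pointed models satisfying the same terms of $T$ agree on $\phi$.*
3. *$\phi\leftrightarrow\phi^*$ is valid.*

*In particular, if $\phi$ has a normal form, it has one whose terms have length at most $d$. It is decidable whether a PAL formula without $C$ has a normal form.*

*Proof.* For $1\Rightarrow2$, substitute $\top$ for the letters outside $P$ in a normal form of $\phi$. The result is still equivalent to $\phi$, and its terms lie in $T$ up to equivalence.

For $2\Rightarrow3$, let $x=\operatorname{th}(M,w)$. By Lemma 4.2,
$$M,w\models\phi\iff G,x\models\phi\iff G,x\models\phi^*\iff M,w\models\phi^*.$$

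The implication $3\Rightarrow1$ is immediate. To decide the property, eliminate announcements, compute $\phi^*$ and test condition 3. The last two steps need only finitely many validity tests in $\mathcal L_{\rm EL}$. ∎

## 5 Other results

We next ask how many terms a normal form needs. With one letter, they can be read off the formula. Write $\phi$ with literals, $\land$, $\lor$, $K_i$ and $L_i$. A *branch* of $\phi$ is an occurrence of a literal, preceded by the series of all operators in whose scope it lies.

**Proposition 5.1.** *A formula of $\mathcal L_{\rm EL}$ in one letter has a normal form if and only if it is equivalent to a Boolean combination of its branches. This can be decided in polynomial space.*

*Proof.* There are only two valuations, so the set $S$ in the proof of Lemma 4.1 can be chosen with at most two elements. If $\Gamma$ and $\Delta$ are each satisfiable, $S$ has one element from each. The interpolant can then be taken from $\Gamma$ itself.

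The proof of Lemma 4.2 now shows that, in $G$, the formula $L_i\bigwedge\Gamma$ is equivalent to $\bigwedge_{t\in\Gamma}L_it$ if $\Gamma$ is satisfiable, and to $\bot$ otherwise. The dual statement holds for $K_i$ and disjunctions. By induction, $\phi$ is equivalent in $G$ to a combination of its branches using $\land,\lor,\top,\bot$. This combination can replace $\phi^*$ in the proof of Theorem 4.1.

For the algorithm, run through the truth assignments to the branches. Check that none is consistent both with $\phi$ and with $\neg\phi$. ∎

With more letters, exponentially many terms can be necessary, already at depth two.

**Proposition 5.2.** *For $n\ge2$, the formula*
$$\sigma_n=L_a\bigwedge_{l=1}^n(K_bp_l\lor K_b\neg p_l)$$
*is successful and has a normal form. The least number of different single terms in such a normal form is $2^n$.*

*Proof.* A witness for $L_a$ survives the announcement, and the formula it satisfies is universal. So $\sigma_n$ is successful. It is equivalent to $\bigvee_vL_aK_b\pi_v$, where $v$ ranges over the valuations of $p_1,\dots,p_n$ and $\pi_v$ describes $v$.

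For the lower bound, we may assume that the normal form uses only these letters. Let $H$ be a graph with one $a$-vertex $x$. For each pair of different valuations, it has a $b$-vertex joined to $x$ by two edges carrying those valuations. Obtain $H_v$ by adding a $b$-vertex joined to $x$ by one edge with valuation $v$. Then $\sigma_n$ is false throughout $H$ and true throughout $H_v$.

Suppose that $\alpha$ has the same value at $v$ and at some $u\ne v$. Label the disjoint union of $H$ and $H_v$ by the value of $\alpha$. Relate the two copies of each vertex, and put the new vertex in the class of the vertex for $\{u,v\}$. Related vertices have the same view. By Lemma 2.1, no term $\mathbf E\alpha$ distinguishes the two copies of an edge of $H$.

So for every $v$, the normal form has a term whose propositional part is equivalent to $\pi_v$ or $\neg\pi_v$. As $n\ge2$, different valuations require different terms. ∎

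One might also allow auxiliary letters that name subformulas, as in clausal normal forms. One then asks for a formula $\chi$ that implies $\phi$ and can be made true in every pointed model of $\phi$ by interpreting the new letters. The usual renaming gives such a $\chi\in\mathcal L_2$ for every $\phi\in\mathcal L_{\rm EL}$. One layer is not enough, even for the formula of Example 3.1.

**Proposition 5.3.** *If a formula $\chi\in\mathcal L_1$, in any letters, implies $K_a(p\to K_bp)$, then it implies $K_ap\lor K_a\neg p$. Hence no interpretation of the other letters makes it true at the vertex $x'$ of Example 3.1.*

*Proof.* Let $P$ contain $p$ and the letters of $\chi$. Put $\Gamma=\{p,L_b\neg p\}$. In the proof of Lemma 4.1, the sets $X^t$ of these two terms are disjoint, so $S$ contains at most one of them. The interpolant can therefore be taken from $\Gamma$. As in Lemma 4.2,
$$L_ap\land L_aL_b\neg p\to L_a(p\land L_b\neg p)$$
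holds at every world of $G$.

Suppose that $\chi\land L_ap\land L_a\neg p$ is satisfiable. It lies in $\mathcal L_1$, so it holds at some world of $G$. Since $L_a\neg p$ implies $L_aL_b\neg p$, the displayed implication makes $K_a(p\to K_bp)$ false there. This contradicts the assumption on $\chi$. ∎

## 6 Discussion for the Higher Layers and Conclusion

A classification of Boolean combinations of single terms, as proposed in [13], would reach exactly those formulas of $\mathcal L_{\rm EL}$ that are equivalent to their candidates. By Theorem 3.1, any version with a bounded number of layers and bisimulation-invariant building blocks of bounded arity still misses successful formulas. By Theorem 3.2, a bounded number of layers of single terms cannot even describe the situations in which announcements of single terms succeed.

These bounds concern logical equivalence. They do not exclude the weaker proposal of [13], a translation that preserves only whether a formula is successful.

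We leave three questions open.

1. Is equivalence to a formula of $\mathcal L_k$ decidable for $k\ge2$, and can the depth again be preserved? The proof of Lemma 4.1 uses the fact that the arguments of a series are propositional.
2. What is the exact complexity of having a normal form?
3. Does this property remain decidable for formulas with common knowledge?
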